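# A Short Proof of Strong Convergence of a Viscosity-Type Self-Adaptive Algorithm for Split Problems with Multiple Output Sets in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short proof of the strong convergence theorem of Asad, Dilshad, Filali and Akram for a common solution of split null point and split generalized equilibrium problems with multiple output sets. The proof shows that every sufficiently late step, taken from any point, either lands near the limit or reduces the distance to it by a definite factor. It needs no preliminary bound on the iterates, no lemma on recursive inequalities and no demiclosedness principle. We assume that a solution exists, that the original parameter conditions hold (with a misprinted summation index corrected), and that the equilibrium resolvents are firmly nonexpansive. The original proof also uses this last property. It follows from the original hypotheses when each sum of bifunctions is monotone, and an example shows that the theorem can fail without it.

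**Keywords:** split common null point problem; split generalized equilibrium problem; viscosity approximation; self-adaptive step size; strong convergence

**MSC:** 47H05; 47J25; 90C25

## 1. Introduction

Let $\mathcal H$ be a real Hilbert space. The split feasibility problem of Censor and Elfving [1] asks for a point of a closed convex subset of $\mathcal H$ whose image under a bounded linear operator lies in a second closed convex set. Reich, Truong and Mai [2] allowed several output sets. Reich and Tuyen [3] then replaced the sets by the zeros of maximal monotone operators $\mathcal M_i$ on real Hilbert spaces $\mathcal H_i$. For bounded linear operators $\mathcal A_i:\mathcal H\to\mathcal H_i$, their problem is to find a point of

$$\Omega_1:=\bigcap_{i=0}^{N}\mathcal A_i^{-1}(\mathcal M_i^{-1}0). \tag{1}$$

A parallel development starts from the equilibrium problem of Blum and Oettli [4]. For real bifunctions $\psi,\varphi$ on a nonempty closed convex set $\mathcal K$, write

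$$GEP(\psi,\varphi):=\{z\in\mathcal K:\ \psi(z,t)+\varphi(z,t)\ge0\ \text{ for all } t\in\mathcal K\}.$$

Given such data $\mathcal K_j,\psi_j,\varphi_j$ in real Hilbert spaces $\mathcal E_j$ and bounded linear operators $\mathcal B_j:\mathcal H\to\mathcal E_j$, Godwin, Mewomo and Alakoya [5] sought a point of

$$\Omega_2:=\bigcap_{j=0}^{M}\mathcal B_j^{-1}\big(GEP(\psi_j,\varphi_j)\big). \tag{2}$$

In these works $\mathcal A_0$ and $\mathcal B_0$ are the identity, which we do not require.

Asad, Dilshad, Filali and Akram [6] combined the two problems. Their Theorem 1 states that a self-adaptive version of Moudafi's viscosity method [7] converges strongly to a point of $\Omega:=\Omega_1\cap\Omega_2$. The proof bounds the iterates, derives a long recursive estimate, and applies the demiclosedness principle and a lemma of Saejung and Yotkaew [8]. That lemma refines Maingé's method [9]. General theorems for quasi-nonexpansive mappings are also available [10,11], but appealing to them would move the main work into the cited result.

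The shortest earlier argument of this kind known to us divides the decrease in distance by the viscosity parameter and absorbs the quotient into the remainder of a scalar recursion; see Wang and Xu [12] and Sulaver [13, Lemmas 2.1 and 2.2]. It still has three stages: bounding the orbit, estimating the remainder along the orbit, and solving the recursion by Xu's lemma [14] or a variant. Barros et al. [15, Lemma 3.1] use another scalar lemma for a related finite-dimensional iteration.

Our proof replaces these stages by one statement about a single step. Let $T_k$ be the map taking $x_k$ to $x_{k+1}$, let $\zeta_k$ be the viscosity parameter, and let $\hat x$ be the intended limit. Under Assumptions 1 and 2 below, there is $c>0$ such that, for each $\varepsilon>0$ and all large $k$,

$$\|T_kx-\hat x\|^2\le\max\Big\{\varepsilon,\ \frac{\|x-\hat x\|^2}{1+c\zeta_k}\Big\}\qquad\text{for every }x\in\mathcal H. \tag{3}$$

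Convergence follows at once from $\sum\zeta_k=\infty$. The argument has the following features.

1. Points that violate (3) are automatically bounded, so the orbit is never estimated separately.
2. Both parts of the algorithm are covered by one lemma. In it, a single monotonicity inequality gives the decrease in distance and also identifies weak limits.
3. The published results we quote are standard Hilbert space facts and the existence theorems that make the algorithm well defined.

Several ingredients are known. Lemma 1 is due to Minty [16] and to Combettes and Hirstoaga [17]. The step size estimate in Lemma 2 is of the type used in [3,18]. The first two inequalities of (10) are standard and appear in [13, Lemma 2.1], and the division by $\zeta_k$ is the device of [12,13]. The alternative "arrive near the target or make a nonsummable amount of progress" is classical for subgradient methods [19]. Our contribution is to formulate that alternative as (3), for arbitrary points, so that the remaining stages become unnecessary.

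Two corrections to the statement in [6] are needed. First, its weights are printed as summing to one from index $1$, whereas its algorithm, proof and examples sum from index $0$. We use index $0$. Second, [6, Lemma 8] asserts that the equilibrium resolvents are firmly nonexpansive, which does not follow from the printed hypotheses. We state this property as Assumption 1 and prove it in the monotone case. Example 1 shows that the theorem is false if it is omitted. Our theorem covers every case in which the conclusion of [6, Lemma 8] holds.

## 2. Preliminaries

We write $\to$ and $\rightharpoonup$ for strong and weak convergence. Bounded sequences in a Hilbert space have weakly convergent subsequences, and bounded linear operators preserve weak convergence. The metric projection $P_C$ onto a nonempty closed convex set $C$ is nonexpansive and satisfies

$$\langle x-P_Cx,\ w-P_Cx\rangle\le0\qquad(w\in C). \tag{4}$$

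A map $Q$ is *firmly nonexpansive* if $\|Qx-Qx'\|^2\le\langle Qx-Qx',x-x'\rangle$ for all $x,x'$. A bifunction $F$ is *monotone* if $F(z,t)+F(t,z)\le0$ for all $z,t$.

Let $\mathcal M$ be a maximal monotone operator with graph $G(\mathcal M)$. By Minty's theorem [16], the resolvent $\mathcal R_r^{\mathcal M}=(I+r\mathcal M)^{-1}$ is single-valued and everywhere defined for each $r>0$. By the definition of maximal monotonicity,

$$0\in\mathcal Mw\iff\langle b,\ a-w\rangle\ge0\ \text{ for all }(a,b)\in G(\mathcal M). \tag{5}$$

In particular, $\mathcal M^{-1}0$ is closed and convex.

Let $\mathcal K$ be a nonempty closed convex subset of a real Hilbert space $\mathcal E$, let $\psi,\varphi:\mathcal K\times\mathcal K\to\mathbb R$, and let $s>0$. The equilibrium resolvent is

$$Q_s^{(\psi,\varphi)}x:=\Big\{z\in\mathcal K:\ \psi(z,t)+\varphi(z,t)+\tfrac1s\langle t-z,z-x\rangle\ge0\ \text{ for all }t\in\mathcal K\Big\}. \tag{6}$$

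**Assumption 1.** The resolvent $Q_s^{(\psi,\varphi)}$ is a single-valued, firmly nonexpansive map defined on all of $\mathcal E$.

The conditions imposed on the bifunctions in [6] are the following.

- **(B1)** Both $\psi$ and $\varphi$ are nonnegative on the diagonal, and convex and lower semicontinuous in the second variable.
- **(B2)** $\psi$ is monotone, and $\limsup_{\alpha\downarrow0}\psi(\alpha w+(1-\alpha)z,t)\le\psi(z,t)$ for all $z,w,t\in\mathcal K$.
- **(B3)** $\varphi$ is upper semicontinuous in the first variable.

There is also a coercivity condition, which is vacuous for bounded $\mathcal K$ and which we do not need.

We quote the following existence theorem [4], [17, Lemma 2.12]. *If $F:\mathcal K\times\mathcal K\to\mathbb R$ vanishes on the diagonal, satisfies (B2) in place of $\psi$, and is convex and lower semicontinuous in the second variable, then for all $s>0$ and $x\in\mathcal E$ there is $z\in\mathcal K$ with $F(z,t)+\frac1s\langle t-z,z-x\rangle\ge0$ for all $t\in\mathcal K$.*

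**Lemma 1.** *Write $Q=Q_s^{(\psi,\varphi)}$.*

*(i) If (B1)–(B3) hold and $\psi+\varphi$ is monotone, then Assumption 1 holds.*

*(ii) Under Assumption 1, there is a maximal monotone operator $\mathcal N$ with $Q=\mathcal R_1^{\mathcal N}$ and $\mathcal N^{-1}0=GEP(\psi,\varphi)$.*

**Proof.** (i) The bifunction $F=\psi+\varphi$ satisfies the hypotheses of the existence theorem, so $Qx\ne\emptyset$. Let $z\in Qx$ and $z'\in Qx'$. Test their defining inequalities at $z'$ and $z$, respectively, and add. Monotonicity gives $\|z-z'\|^2\le\langle z-z',x-x'\rangle$. This proves both single-valuedness and firm nonexpansiveness.

(ii) Let $G(\mathcal N)=\{(Qx,x-Qx):x\in\mathcal E\}$. Firm nonexpansiveness says that this graph is monotone. Suppose that $(a,b)$ is monotonically related to it, and put $x=a+b$. Then

$$0\le\langle a-Qx,\ b-(x-Qx)\rangle=-\|a-Qx\|^2,$$

so $(a,b)=(Qx,x-Qx)$. Thus $\mathcal N$ is maximal. By construction $\mathcal R_1^{\mathcal N}=Q$, and the zeros of $\mathcal N$ are the fixed points of $Q$. By (6), these form $GEP(\psi,\varphi)$. □

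## 3. Main Result

Take the data of (1) and (2), and let $h:\mathcal H\to\mathcal H$ be a contraction with constant $L\in[0,1)$. Fix numbers $s_j>0$, and suppose that Assumption 1 holds for each $Q_j:=Q_{s_j}^{(\psi_j,\varphi_j)}$, $j=0,\dots,M$. The method of [6] is as follows. We write $\eta_{j,k}$ for the parameter denoted there by $\varphi_{j,k}$.

> **Algorithm 1.** Choose $x_0\in\mathcal H$. For $k\ge0$, perform these steps.
>
> **Step 1.** With $v_i=(I-\mathcal R^{\mathcal M_i}_{r_{i,k}})\mathcal A_ix_k$, set
> $$\tau_{i,k}=\frac{\rho_{i,k}\|v_i\|^2}{\|\mathcal A_i^*v_i\|^2+\theta_{i,k}},\qquad y_k=\sum_{i=0}^N\beta_{i,k}\big(x_k-\tau_{i,k}\mathcal A_i^*v_i\big).$$
>
> **Step 2.** With $w_j=(I-Q_j)\mathcal B_jy_k$, set
> $$\lambda_{j,k}=\frac{\chi_{j,k}\|w_j\|^2}{\|\mathcal B_j^*w_j\|^2+\eta_{j,k}},\qquad z_k=\sum_{j=0}^M\gamma_{j,k}\big(y_k-\lambda_{j,k}\mathcal B_j^*w_j\big).$$
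>
> **Step 3.** Set $x_{k+1}=\zeta_kh(x_k)+\delta_kx_k+\mu_kz_k$.

**Assumption 2.** The set $\Omega$ is nonempty, and the parameters satisfy:

(i) $\zeta_k,\delta_k,\mu_k\in(0,1)$, $\ \zeta_k+\delta_k+\mu_k=1$, $\ \zeta_k\to0$, $\ \sum_k\zeta_k=\infty$ and $\inf_k\mu_k>0$;

(ii) $\inf_{i,k}r_{i,k}>0$, and $\theta_{i,k},\eta_{j,k}\in(0,\bar\theta]$ for some $\bar\theta<\infty$;

(iii) $\sum_{i=0}^N\beta_{i,k}=\sum_{j=0}^M\gamma_{j,k}=1$, and $\beta_{i,k},\gamma_{j,k}\ge\underline\beta$ for some $\underline\beta>0$;

(iv) $\rho_{i,k},\chi_{j,k}\in[\underline\rho,\bar\rho]\subset(0,2)$.

Let $S_k$ and $S_k'$ be the maps on $\mathcal H$ defined by Steps 1 and 2, with the step sizes computed from the input point. Then $x_{k+1}=T_kx_k$, where

$$T_kx:=\zeta_kh(x)+\delta_kx+\mu_kS_k'S_kx.$$

By Lemma 1(ii), Step 2 is an instance of Step 1 with all resolvent parameters equal to $1$, and $\Omega_2$ is a set of the form (1). Hence $\Omega$ is closed and convex by (5). The contraction $P_\Omega\circ h$ therefore has a unique fixed point $\hat x$. Put

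$$g:=h(\hat x)-\hat x,\qquad c:=\tfrac12(1-L^2).$$

By (4),

$$\langle g,\ w-\hat x\rangle\le0\qquad(w\in\Omega). \tag{7}$$

**Lemma 2.** *Under Assumptions 1 and 2, let $p\in\Omega_1$.*

*(i) $\|S_kx-p\|\le\|x-p\|$ for all $x\in\mathcal H$ and all $k$.*

*(ii) Suppose that, along an infinite set of indices, $u_k\rightharpoonup\bar u$ and $\|u_k-p\|^2-\|S_ku_k-p\|^2\to0$. Then $\bar u\in\Omega_1$, and $S_ku_k\rightharpoonup\bar u$ along the same set.*

*The same statements hold for $S_k'$ and $\Omega_2$.*

**Proof.** It suffices to treat $S_k$. We suppress $k$ in the parameters. For an input point $x$, let $v_i$ and $\tau_i$ be as in Step 1, and put $\sigma=\sum_i\beta_i\tau_i\|v_i\|^2$. Since $v_i/r_i\in\mathcal M_i(\mathcal A_ix-v_i)$, monotonicity gives

$$\langle v_i/r_i-b,\ \mathcal A_ix-v_i-a\rangle\ge0\qquad\text{for all }(a,b)\in G(\mathcal M_i). \tag{8}$$

Taking $(a,b)=(\mathcal A_ip,0)$ yields $\langle\mathcal A_i^*v_i,x-p\rangle\ge\|v_i\|^2$. The definition of $\tau_i$ yields $\tau_i\|\mathcal A_i^*v_i\|^2\le\bar\rho\|v_i\|^2$. Since $x-S_kx=\sum_i\beta_i\tau_i\mathcal A_i^*v_i$ and $\|\cdot\|^2$ is convex, we obtain

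$$\langle x-S_kx,\ x-p\rangle\ge\sigma,\qquad\|x-S_kx\|^2\le\bar\rho\,\sigma.$$

Therefore

$$\|x-p\|^2-\|S_kx-p\|^2=2\langle x-S_kx,x-p\rangle-\|x-S_kx\|^2\ge(2-\bar\rho)\sigma, \tag{9}$$

which proves (i).

For (ii), take $x=u_k$. By (9), $\sigma\to0$. Hence $u_k-S_ku_k\to0$, and so $S_ku_k\rightharpoonup\bar u$. Moreover,

$$\sigma\ge\frac{\underline\beta\,\underline\rho\,\|v_i\|^4}{\|\mathcal A_i\|^2\|v_i\|^2+\bar\theta}.$$

The right side is a strictly increasing function of $\|v_i\|$ that vanishes at $0$, so $v_i\to0$, and thus $v_i/r_i\to0$. Passing to the limit in (8) gives $\langle b,a-\mathcal A_i\bar u\rangle\ge0$ for all $(a,b)\in G(\mathcal M_i)$. By (5), $\bar u\in\Omega_1$. □

**Lemma 3.** *Under Assumptions 1 and 2, for every $\varepsilon>0$ there is $m$ such that (3) holds for all $k\ge m$ and all $x\in\mathcal H$.*

**Proof.** Suppose not. Then, for infinitely many $k$, there is a point $u_k$ such that the numbers $d_k=\|u_k-\hat x\|^2$ and $d_k^+=\|T_ku_k-\hat x\|^2$ satisfy

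$$d_k^+>\varepsilon,\qquad d_k<(1+c\zeta_k)\,d_k^+.$$

We consider only these $k$. Put $D_k=d_k-\|S_k'S_ku_k-\hat x\|^2$. By Lemma 2(i), this is the sum of two nonnegative decreases in squared distance, one caused by $S_k$ and one by $S_k'$. The vector

$$T_ku_k-\hat x-\zeta_kg=\zeta_k\big(h(u_k)-h(\hat x)\big)+\delta_k(u_k-\hat x)+\mu_k(S_k'S_ku_k-\hat x)$$

is a convex combination. Expanding its squared norm, and then using the convexity of $\|\cdot\|^2$, we get

$$\begin{aligned}
d_k^+-2\zeta_k\langle g,T_ku_k-\hat x\rangle&\le\|T_ku_k-\hat x-\zeta_kg\|^2\\
&\le(1-2c\zeta_k)\,d_k-\mu_kD_k\\
&\le(1-c\zeta_k)\,d_k^+-\mu_kD_k.
\end{aligned} \tag{10}$$

The last line uses $0\le(1-2c\zeta_k)(1+c\zeta_k)\le1-c\zeta_k$. Rearranging and dividing by $\zeta_k$ gives

$$c\,d_k^++\frac{\mu_k}{\zeta_k}D_k\ \le\ 2\langle g,T_ku_k-\hat x\rangle\ \le\ 2\|g\|\sqrt{d_k^+}. \tag{11}$$

By (11), $\sqrt{d_k^+}\le2\|g\|/c$. Hence $d_k\le 2d_k^+$ is bounded, and $D_k\le4\|g\|^2\zeta_k/(c\mu_k)\to0$.

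Pass to a subsequence with $u_k\rightharpoonup\bar u$. Both summands of $D_k$ tend to $0$. Lemma 2(ii), applied first to $S_k$ at $u_k$ and then to $S_k'$ at $S_ku_k$, shows that $\bar u\in\Omega$ and $S_k'S_ku_k\rightharpoonup\bar u$. Since $h(u_k)$ is bounded and $\zeta_k\to0$, it follows that $T_ku_k\rightharpoonup\bar u$. Now (11) and (7) give

$$c\,\varepsilon\le2\langle g,\bar u-\hat x\rangle\le0,$$

a contradiction. □

**Theorem 1.** *Suppose that each $Q_j$ satisfies Assumption 1, as is the case when (B1)–(B3) hold and each $\psi_j+\varphi_j$ is monotone. Suppose also that Assumption 2 holds. Then, for every $x_0\in\mathcal H$, the sequence generated by Algorithm 1 converges strongly to the unique point $\hat x\in\Omega$ with $\hat x=P_\Omega h(\hat x)$.*

**Proof.** Given $\varepsilon>0$, take $m$ from Lemma 3. Iterating (3), and using $\prod(1+c\zeta_k)\ge1+c\sum\zeta_k$, we obtain

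$$\|x_n-\hat x\|^2\le\max\Big\{\varepsilon,\ \frac{\|x_m-\hat x\|^2}{1+c\sum_{k=m}^{n-1}\zeta_k}\Big\}\qquad(n>m). \tag{12}$$

Since $\sum\zeta_k=\infty$, the right side equals $\varepsilon$ for all large $n$. □

## 4. Consequences

The two corollaries of [6] follow by making one of the steps trivial.

**Corollary 1.** *Suppose that each $Q_j$ satisfies Assumption 1, that $\Omega_2\neq\emptyset$, and that the parameters of Steps 2 and 3 satisfy Assumption 2. Then Algorithm 1 with $y_k=x_k$ converges strongly to the fixed point of $P_{\Omega_2}\circ h$.*

**Proof.** Apply Theorem 1 with every $\mathcal M_i=0$, so that $S_k=I$ and $\Omega_1=\mathcal H$. □

**Corollary 2.** *Suppose that $\Omega_1\ne\emptyset$ and that the parameters of Steps 1 and 3 satisfy Assumption 2. Then Algorithm 1 with $z_k=y_k$ converges strongly to the fixed point of $P_{\Omega_1}\circ h$.*

**Proof.** Apply Theorem 1 with $\mathcal K_j=\mathcal E_j$ and $\psi_j=\varphi_j=0$, so that $Q_j=I$, $S_k'=I$ and $\Omega_2=\mathcal H$. □

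Because Lemma 3 does not refer to an orbit, it also gives a uniform conclusion.

**Corollary 3.** *Under the hypotheses of Theorem 1, with the parameter sequences fixed, the convergence is uniform for $x_0$ in bounded sets.*

**Proof.** The index $m$ in (12) does not depend on $x_0$. Lemma 2(i) and the triangle inequality give $\|T_kx-\hat x\|\le\|x-\hat x\|+\|g\|$. Hence $\|x_m-\hat x\|\le\|x_0-\hat x\|+m\|g\|$, and (12) gives the claim. □

## 5. Analytical Discussion

We show that Assumption 1 cannot be replaced by the bifunction conditions printed in [6].

**Example 1.** Let all spaces be $\mathbb R$, let $N=M=1$, and let all $\mathcal A_i$ and $\mathcal B_j$ be the identity. Take

$$\mathcal M_ix=x,\qquad\mathcal K_j=[-1,1],\qquad\psi_j=0,\qquad\varphi_j(z,t)=z(z-t),\qquad s_j=\tfrac12.$$

Conditions (B1)–(B3) hold, and the coercivity condition of [6] is vacuous. We have $\Omega_1=\{0\}$ and $\Omega_2=\{-1,0,1\}$, so $\Omega=\{0\}$. The inequality in (6) reads $(t-z)(z-2x)\ge0$. Thus $Q_jx=Qx:=P_{[-1,1]}(2x)$, which is single-valued but not nonexpansive.

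Choose $h\equiv\frac12$ and

$$\zeta_k=\tfrac1{k+4},\qquad\mu_k=\beta_{i,k}=\gamma_{j,k}=\tfrac12,\qquad\delta_k=\tfrac12-\zeta_k,$$

and set $r_{i,k},\rho_{i,k},\chi_{j,k},\theta_{i,k},\eta_{j,k}$ equal to $1$. Assumption 2 holds, as do the parameter bounds of [6].

Suppose that $x_k\in[\frac12,1]$. Then $\tau_{i,k}=x_k^2/(x_k^2+4)\le\frac15$, and so

$$y_k=(1-\tau_{i,k}/2)\,x_k\in[\tfrac9{20},1].$$

Next, $z_k=(1-\lambda)y_k+\lambda Qy_k$ with $\lambda=\lambda_{j,k}\in[0,1)$. Since $y_k\le Qy_k\le1$, we have $y_k\le z_k\le1$. If $y_k<\frac12$, then $Qy_k=2y_k$ and $\lambda=y_k^2/(y_k^2+1)>\frac16$, so

$$z_k=(1+\lambda)y_k>\tfrac76\cdot\tfrac9{20}>\tfrac12.$$

In every case $z_k\in[\frac12,1]$, and hence $x_{k+1}\in[\frac12,1]$. Starting from $x_0=\frac12$, the sequence therefore stays at distance at least $\frac12$ from the only solution.

**Example 2.** Lemma 1(i) requires monotonicity only of the sum $\psi+\varphi$. On $\mathcal K=\mathbb R$, consider

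$$\psi(z,t)=-3z^2+zt+2t^2,\qquad\varphi(z,t)=z(z-t),$$

a scalar version of a pair used in [6, Example 1]. Conditions (B1)–(B3) hold. The bifunction $\varphi$ is not monotone, because $\varphi(z,t)+\varphi(t,z)=(z-t)^2$. However, $\psi(z,t)+\varphi(z,t)=2t^2-2z^2$ is monotone, so this pair satisfies Assumption 1 for every $s>0$.

## 6. Conclusions

With firmly nonexpansive equilibrium resolvents and under Assumption 2, the convergence theorem of [6] follows from two short lemmas. The first treats both self-adaptive steps through the monotonicity inequality (8). The second obtains boundedness, vanishing residuals and the final contradiction from inequality (11). The same argument gives uniform convergence on bounded sets of starting points. Example 1 shows that the printed bifunction conditions alone are insufficient, and Lemma 1 shows that adding monotonicity of each sum $\psi_j+\varphi_j$ suffices.

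## References

1. Censor, Y.; Elfving, T. A multiprojection algorithm using Bregman projections in a product space. *Numer. Algorithms* **1994**, *8*, 221–239.
2. Reich, S.; Truong, M.T.; Mai, T.N.H. The split feasibility problem with multiple output sets in Hilbert spaces. *Optim. Lett.* **2020**, *14*, 2335–2353.
3. Reich, S.; Tuyen, T.M. Two new self-adaptive algorithms for solving the split common null point problem with multiple output sets in Hilbert spaces. *J. Fixed Point Theory Appl.* **2021**, *23*, 16.
4. Blum, E.; Oettli, W. From optimization and variational inequalities to equilibrium problems. *Math. Student* **1994**, *63*, 123–145.
5. Godwin, E.C.; Mewomo, O.T.; Alakoya, T.O. On split generalized equilibrium problem with multiple output sets and common fixed point problem. *Demonstr. Math.* **2023**.
6. Asad, M.; Dilshad, M.; Filali, D.; Akram, M. A modified viscosity-type self-adaptive iterative algorithm for common solution of split problems with multiple output sets in Hilbert spaces. *Mathematics* **2023**, *11*, 4175.
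7. Moudafi, A. Viscosity approximation methods for fixed-points problems. *J. Math. Anal. Appl.* **2000**, *241*, 46–55.
8. Saejung, S.; Yotkaew, P. Approximation of zeros of inverse strongly monotone operators in Banach spaces. *Nonlinear Anal.* **2012**, *75*, 742–750.
9. Maingé, P.-E. Strong convergence of projected subgradient methods for nonsmooth and nonstrictly convex minimization. *Set-Valued Anal.* **2008**, *16*, 899–912.
10. Hirstoaga, S.A. Iterative selection methods for common fixed point problems. *J. Math. Anal. Appl.* **2006**, *324*, 1020–1035.
11. Aoyama, K.; Kohsaka, F. Viscosity approximation process for a sequence of quasinonexpansive mappings. *Fixed Point Theory Appl.* **2014**, *2014*, 17.
12. Wang, F.; Xu, H.-K. Weak and strong convergence of two algorithms for the split fixed point problem. *Numer. Math. Theory Methods Appl.* **2018**, *11*, 770–781.
13. Sulaver, E. Sharp vanishing-resolvent thresholds for viscosity equilibrium and split fixed-point iterations. *arXiv* **2026**, arXiv:2612.09454.
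14. Xu, H.-K. Iterative algorithms for nonlinear operators. *J. London Math. Soc.* **2002**, *66*, 240–256.
15. Barros, P.; Behling, R.; Guigues, V.; Santos, L.-R. New operator designs for Halpern iterations with explicit rates under Hölder error bounds. *arXiv* **2026**, arXiv:2601.14451.
16. Minty, G.J. Monotone (nonlinear) operators in Hilbert space. *Duke Math. J.* **1962**, *29*, 341–346.
17. Combettes, P.L.; Hirstoaga, S.A. Equilibrium programming in Hilbert spaces. *J. Nonlinear Convex Anal.* **2005**, *6*, 117–136.
18. López, G.; Martín-Márquez, V.; Wang, F.; Xu, H.-K. Solving the split feasibility problem without prior knowledge of matrix norms. *Inverse Probl.* **2012**, *28*, 085004.
19. Shor, N.Z. *Minimization Methods for Non-Differentiable Functions*; Springer: Berlin, Germany, 1985.
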